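\documentclass[final,onefignum,onetabnum]{siamart220329}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsfonts,amssymb}
\newsiamremark{remark}{Remark}
\newsiamremark{example}{Example}
\newsiamremark{hypothesis}{Hypothesis}
\newenvironment{introtheorem}[2]{\par\medskip\textsc{Theorem #1} (#2). \itshape}{\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

\headers{Single Signature Coefficients}{}
\title{Single Signature Coefficients: Universality after Padding and the Cost of Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The signature transform approximates a continuous function of a path by a linear combination of iterated integrals, whose number in general grows without bound as the tolerance decreases. We show that one iterated integral is enough, once the path is given two extra channels and a fixed linear segment at each end. On a compact set of paths of uniformly bounded variation, every continuous function determined by the signature is a uniform limit of single coefficients of the padded path, each multiplied by the factorial of its depth. The multi-indices can all be taken to be initial segments of one fixed sequence. A combination of $s$ coefficients of depth at most $k$ is approximated at depth $sk$ up to logarithmic factors, and this order is needed in the worst case. We also show that, under the strong exponential time hypothesis, a coefficient of depth $n$ of a path with $L$ segments costs $(Ln)^{1-o(1)}$ time to test for zero in three dimensions, or to evaluate modulo an integer in two. This matches the upper bound given by fast convolution.
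\end{abstract}

\section{Introduction}\label{sec:intro}

The signature $S(x)$ of a path $x:[0,1]\to\R^d$ is the family of its iterated integrals $S(x)^I$, one for each multi-index $I$. It determines the path up to tree-like equivalence \cite{hambly}, and linear combinations of its entries approximate continuous functions on compact sets of unparameterised paths \cite{fliess,levin}. The second property, known as universal nonlinearity, is the main reason for using signatures as features. It does not limit the number of entries involved, and there are $d^n$ of them at depth $n$.\par\medskip

Practitioners therefore look for sparse models, for instance by Lasso \cite{guo}. With such models in mind, Shmelev and Salvi \cite{ss} study the computation of one isolated coefficient. For a path with $L$ linear segments, Chen's relation gives a coefficient of depth $n$ in $\bigO(Ln^2)$ operations. They approximate it instead by $\bigO(2^n)$ signature kernels, which can be evaluated in parallel time $\bigO(L)$, independently of the depth. Their work raises two questions. Which functions can be expressed by a few deep coefficients? And can the dependence on depth be removed from the total work, as well as from the parallel time?\par\medskip

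Our main result answers the first question for padded paths. Add two channels, which stay constant along $x$, and put
\begin{equation}\label{eq:padding}
\hat x=a*x*b,\qquad a=\left(\tfrac12,\ldots,\tfrac12,\,2,\,-\tfrac18\right),\qquad b=\left(\tfrac12,\ldots,\tfrac12\right)\in\R^{d+2}.
\end{equation}
Here $*$ is concatenation, and a vector stands for the linear path with that increment. Call a pair $(\mathcal K,f)$ \emph{admissible} if $\mathcal K$ is a set of continuous paths in $\R^d$ of uniformly bounded variation, compact in a topology that makes all signature coefficients continuous, and $f:\mathcal K\to\R$ is continuous with $f(x)=f(y)$ whenever $S(x)=S(y)$.

\begin{introtheorem}{\ref{thm:universal}}{Single Coefficient Universality}
Let $(\mathcal K,f)$ be admissible and $\varepsilon>0$. For every sufficiently large $n$ there is a multi-index $I$ of length $n$ such that
\[
\sup_{x\in\mathcal K}\left|f(x)-n!\,S(\hat x)^I\right|\le\varepsilon .
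\]
Moreover, there is a sequence $i_1,i_2,\ldots$, depending only on $d$, such that for every admissible pair a subsequence of $n!\,S(\hat x)^{(i_1,\ldots,i_n)}$ converges to $f(x)$ uniformly on $\mathcal K$.
\end{introtheorem}

No linear combination is taken, and the padding does not depend on $\mathcal K$, $f$ or $\varepsilon$. The information that would be held in regression weights is held in the multi-index, and the next result shows that it is held efficiently. For a finite linear combination $\ell$ of multi-indices, let $\|\ell\|$ be the sum of the absolute values of its coefficients. Let $\|x\|_1$ be the $1$-variation of $x$.

\begin{introtheorem}{\ref{thm:compress}}{Compression of Sparse Functionals}
Let $s,k,A\ge1$ and $0<\varepsilon\le1$. Suppose that $\ell$ has at most $s$ terms, each of depth at most $k$, and that $\|\ell\|\le A$. For an absolute constant $C$ and every $n\ge Csk\log_2^4(2skA/\varepsilon)$, there is a multi-index $I$ of length $n$ such that, for all continuous paths $x$ of bounded variation,
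\[
\left|n!\,S(\hat x)^I-\langle\ell,S(x)\rangle\right|\le\varepsilon\,e^{\|x\|_1}.
\]
\end{introtheorem}

The approximation holds in the norm $\|\cdot\|$. In that norm a depth of order $sk$ is necessary in the worst case, when $d\ge2$, $k\ge8$ and $s\le d^{k/2}$. Some padding is also necessary. Without a new channel no bounded number of coefficients is universal, and for $d\ge2$ one coefficient is not universal if only one end is padded.\par\medskip

Since one coefficient can hold a long list of multi-indices, evaluating it compares every item of the list with every part of the path. This leads to a negative answer to the second question for exact computation. We consider two problems, in which $B\ge\log_2(2Ln)$ bounds the bit length of the integers in the input.
\begin{itemize}
\item \emph{Vanishing.} Given a path in $\R^3$ with $L$ increments in $\{-1,0,1\}^3$ and a multi-index $I$ of length $n$, decide whether $S(x)^I=0$.
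\item \emph{Modular evaluation.} Given a path in $\R^2$ with $L$ integer increments, a multi-index $I$ of length $n$ and a modulus $Q$ coprime to $n!$, compute the integer $n!\,S(x)^I$ modulo $Q$.
\end{itemize}

\begin{introtheorem}{\ref{thm:cost}}{Cost of Exact Evaluation}
Both problems can be solved in randomised time $Ln\,B^{\bigO(1)}$. Assume Hypothesis \ref{hyp:sat}, which follows from the randomised strong exponential time hypothesis. Then, for any $\varepsilon>0$ and $C\ge1$, neither problem has a randomised algorithm with running time $(Ln^{1-\varepsilon}+n^C)B^{\bigO(1)}$, or one with running time $(L^{1-\varepsilon}n+L^C)B^{\bigO(1)}$.
\end{introtheorem}

The bound for Vanishing applies to any method that guarantees a relative error below one. It does not apply to absolute error, and it does not conflict with the parallel running time in \cite{ss}. Indeed, if the error is measured against the corresponding coefficient of the total variation path, the serial cost per segment can be made independent of $n$ (Proposition \ref{prop:approx}).\par\medskip

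Recent work extends universal nonlinearity to non-geometric and infinite-dimensional rough paths \cite{ceylan,cox}, gives rates in the truncation level \cite{horvath}, and removes redundant coefficients of time-augmented paths \cite{bourdon}. These results all use linear combinations of a growing number of coefficients. Attaching segments and channels to a path is common in practice \cite{morrill}, but we know of no earlier universality theorem with a bounded number of coefficients. The closest analogues lie elsewhere: MacLane's entire function whose derivatives are dense \cite{maclane}, and the fixed-size networks of Maiorov and Pinkus \cite{maiorov}. We borrow the usual Baire category argument of that literature \cite{grosse}.

On the computational side, Shmelev and Salvi give further algorithms for dense signatures and selected coefficients in \cite{ss2}. Our upper bound uses a standard convolution device \cite{aho}, and we claim no novelty for it. Our lower bound follows the pattern of those for edit distance and dynamic time warping \cite{backurs,bringmann}. The idea of reducing from branching programs is taken from \cite{abboud}.\par\medskip

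The rest of this section fixes notation and outlines the method. Section \ref{sec:window} shows how part of a multi-index can contribute one prescribed term to a coefficient. Section \ref{sec:universal} proves the universality and compression theorems and discusses their sharpness. Section \ref{sec:cost} treats the cost of evaluation, and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\subsection{The Signature Transform}
We mostly follow the notation of \cite{ss}. Let $C_1(\R^d)$ be the space of continuous paths of bounded variation, and let $\overleftarrow{x}$ be the time reversal of $x$. For a multi-index $I=(i_1,\ldots,i_n)$, of \emph{length} or \emph{depth} $|I|=n$, put
\[
S(x)^I=\int_{t_1<\cdots<t_n}dx^{(i_1)}_{t_1}\cdots dx^{(i_n)}_{t_n},\qquad S(x)^\emptyset=1 .
\]
We write multi-indices as words, and call their entries \emph{letters}. The tensors $e_I=e_{i_1}\otimes\cdots\otimes e_{i_n}$ form a basis of the tensor algebra $T(\R^d)$. For $\ell=\sum_I\ell^Ie_I\in T(\R^d)$, we have $\langle\ell,S(x)\rangle=\sum_I\ell^IS(x)^I$ and $\|\ell\|=\sum_I|\ell^I|$.

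\begin{proposition}[{\cite{chen}, \cite[Chapter 2]{lcl}}]\label{prop:basic}
Let $x,y\in C_1(\R^d)$ and $v\in\R^d$.
\begin{enumerate}
\item $S(x*y)=S(x)\otimes S(y)$ (Chen's relation), and $S(\overleftarrow x)=S(x)^{-1}$.
\item $S(v)^{(i_1,\ldots,i_n)}=v_{i_1}\cdots v_{i_n}/n!$.
\item $|S(x)^I|\le\|x\|_1^{|I|}/|I|!\le e^{\|x\|_1}$.
\item $S(x)^IS(x)^J$ is the sum of $S(x)^H$ over the shuffles $H$ of $I$ and $J$, counted with multiplicity.
\end{enumerate}
\end{proposition}

By the first two parts, $|I|!\,S(x)^I$ is an integer when $x$ is piecewise linear with integer increments.

\subsection{Universal Nonlinearity}
The last part of Proposition \ref{prop:basic} shows that the functions $x\mapsto\langle\ell,S(x)\rangle$ form a unital algebra. The Stone--Weierstrass theorem, applied after identifying paths with equal signatures, gives the following classical result.

\begin{theorem}[\cite{fliess,levin}]\label{thm:classical}
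If $(\mathcal K,f)$ is admissible and $\varepsilon>0$, there is $\ell\in T(\R^d)$ with rational coefficients such that $|f(x)-\langle\ell,S(x)\rangle|\le\varepsilon$ for all $x\in\mathcal K$.
\end{theorem}

The condition that $f$ be determined by the signature is clearly necessary. It holds automatically when the paths have a common starting point and one channel is time.

\subsection{Methodology}
By Chen's relation, $S(a*x*b)^I$ is a sum over the ways of giving a beginning of $I$ to $a$, an end to $b$, and the \emph{window} in between to $x$. The weight of a window depends on its position and on the letters outside it. The two new letters have two effects. A window that contains one of them contributes nothing, because $x$ does not move in those channels. They also raise or lower the weights of all later windows.

We can therefore keep the weights negligible, raise them briefly, write a multi-index $J$, and lower them again. This adds a multiple of $S(x)^J$ to the coefficient. The multiple can only be set to within a constant factor, and parts of $J$ contribute too. Both errors are removed by repeating the procedure on the residual, which decreases geometrically.

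\section{Window Isolation}\label{sec:window}

For $0\le p\le q\le n$, write $I(p,q]=(i_{p+1},\ldots,i_q)$. We call this word a \emph{factor} of $I$. It is empty when $p=q$.

\begin{proposition}\label{prop:windows}
For any vectors $a,b$, any path $x$ of bounded variation in the same space, and $|I|=n$,
\begin{equation}\label{eq:windows}
S(a*x*b)^I=\sum_{0\le p\le q\le n}\frac{a_{i_1}\cdots a_{i_p}\;b_{i_{q+1}}\cdots b_{i_n}}{p!\,(n-q)!}\,S(x)^{I(p,q]} .
\end{equation}
\end{proposition}

\begin{proof}
Apply the first two parts of Proposition \ref{prop:basic}.
\end{proof}

Denote the two new letters by $\up=d+1$ and $\dn=d+2$, and call them \emph{markers}. The padding \eqref{eq:padding} has $b_i=1/2$ and $a_i=r_i/2$, where
\[
r_1=\cdots=r_d=1,\qquad r_{\up}=4,\qquad r_{\dn}=-\tfrac14 .
\]

\begin{definition}
The \emph{weight} of the window $(p,q]$ and the \emph{height} at position $p$ are
\begin{equation}\label{eq:weight}
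\omega_{p,q}=\frac{n!\;2^{q-p-n}}{p!\,(n-q)!}\,r_{i_1}\cdots r_{i_p},\qquad h_p=\omega_{p,p}=2^{-n}\binom np r_{i_1}\cdots r_{i_p}.
\end{equation}
The \emph{filter} of $I$ is $F_I=\sum\omega_{p,q}\,e_{I(p,q]}\in T(\R^d)$, where the sum runs over all windows that contain no marker, including the empty ones.
\end{definition}

Proposition \ref{prop:windows} now reads
\begin{equation}\label{eq:filter}
n!\,S(\hat x)^I=\langle F_I,S(x)\rangle .
\end{equation}
Our task is to make $F_I$ close to a given $\ell$. A simple special case shows why this should be possible.

\begin{example}\label{ex:one}
Use only one marker, with $r=-1$. Let $\ell\neq0$ have integer coefficients and be homogeneous of depth $k\ge1$. Form a word $H$ by listing each multi-index $J$ exactly $|\ell^J|$ times. Precede each copy by one or two markers, so that the total number of markers before it is even exactly when $\ell^J>0$. If necessary, append a marker to make their number in $H$ even. Let $I$ be $H$ repeated many times, and $n=|I|$. Since
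\[
\omega_{p,p+j}=\pm\frac{n!}{(n-j)!}\cdot2^{-(n-j)}\binom{n-j}{p},
\]
the windows of length less than $k$ have total absolute weight $\bigO(n^{k-1})$. The binomial distribution becomes uniform modulo $|H|$ as $n\to\infty$, so $|H|\,n^{-k}F_I\to\ell$.

If one channel of $x$ is time on $[0,1]$, shuffling with that letter makes any functional homogeneous without changing its values. Hence, for time-augmented paths, scalar multiples of single coefficients are universal with one marker.
\end{example}

To reach general paths, a fixed normalisation and nearly optimal depth, we control the heights directly. Fix $n\ge480$, put $N=\lceil n/3\rceil$, and write $I$ from left to right. By \eqref{eq:weight},
\begin{equation}\label{eq:recursion}
h_{p+1}=h_p\;r_{i_{p+1}}\,\frac{n-p}{p+1}.
\end{equation}
For $N\le p<n-N$ the fraction lies in $[1/2,2]$. In this range the letter $\up$ multiplies the height by a number in $[2,8]$, and the letter $\dn$ multiplies it by a number in $[-1/2,-1/8]$.

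The \emph{contribution} of the letters in positions $p_0+1,\ldots,p_1$ is the part of $F_I$ that comes from windows $(p,q]$ with $p_0<q\le p_1$. It does not depend on later letters. Given a small $\eta>0$, say that position $p$ is \emph{at rest} if $\eta/16<|h_p|\le\eta$.

\begin{lemma}[Window Isolation]\label{lem:pulse}
Let $J\in\{1,\ldots,d\}^k$ with $k\ge0$, and let $c\in\R$ satisfy $16(2n)^k\eta<|c|\le A$. Put $\Pi=k+2\log_2(A/\eta)+5$. Suppose that the first $p_0$ letters have been written, that $p_0$ is at rest, and that $N\le p_0\le n-N-\Pi$. Then one can append at most $\Pi$ letters, ending at rest, whose contribution is
\[
\theta c\,e_J+\sum_{m=1}^kE_m,\qquad\text{where}\quad\frac1{32}\le\theta\le1,\qquad\sum_{m=1}^k2^m\|E_m\|\le\frac{|c|}{64},
\]
and $E_m$ is supported on the factors of $J$ of length $k-m$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:pulse}.
\end{proof}

\section{Single Coefficient Universality}\label{sec:universal}

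Repeated use of Lemma \ref{lem:pulse} shows that the filters are dense in $T(\R^d)$.

\begin{theorem}[Compression of Sparse Functionals]\label{thm:compress}
There is an absolute constant $C$ with the following property. Let $s,k,A\ge1$ and $0<\varepsilon\le1$. Suppose that $\ell\in T(\R^d)$ has at most $s$ terms, each of depth at most $k$, and that $\|\ell\|\le A$. For every $n\ge Csk\log_2^4(2skA/\varepsilon)$ there is a multi-index $I$ of length $n$ with $\|F_I-\ell\|\le\varepsilon$. Consequently,
\[
\left|n!\,S(\hat x)^I-\langle\ell,S(x)\rangle\right|\le\varepsilon\,e^{\|x\|_1}\qquad\text{for all }x\in C_1(\R^d).
\]
Given any word $H$ in the $d+2$ letters, $I$ may also be required to begin with $H$, provided that $n$ is sufficiently large in terms of $s,k,A,\varepsilon$ and $|H|$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:compress}.
\end{proof}

\begin{theorem}[Single Coefficient Universality]\label{thm:universal}
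Let $(\mathcal K,f)$ be admissible and $\varepsilon>0$. For every sufficiently large $n$ there is $I\in\{1,\ldots,d+2\}^n$ such that
\[
\sup_{x\in\mathcal K}\left|f(x)-n!\,S(\hat x)^I\right|\le\varepsilon .
\]
Moreover, there is a dense $G_\delta$ set of sequences $(i_1,i_2,\ldots)\in\{1,\ldots,d+2\}^{\mathbb N}$ such that, for every admissible pair $(\mathcal K,f)$, a subsequence of $n!\,S(\hat x)^{(i_1,\ldots,i_n)}$ converges to $f(x)$ uniformly on $\mathcal K$.
\end{theorem}

\begin{proof}
Let $R=\sup_{x\in\mathcal K}\|x\|_1$. By \eqref{eq:filter} and Proposition \ref{prop:basic}, for all $I$ and $\ell$,
\begin{equation}\label{eq:triangle}
\sup_{x\in\mathcal K}\left|f(x)-|I|!\,S(\hat x)^I\right|\le\sup_{x\in\mathcal K}\left|f(x)-\langle\ell,S(x)\rangle\right|+e^R\|F_I-\ell\| .
\end{equation}
The first claim follows from Theorems \ref{thm:classical} and \ref{thm:compress}.

For $\ell$ with rational coefficients and $m\in\mathbb N$, let $G_{\ell,m}$ be the set of sequences that have an initial segment $I$ with $|I|\ge m$ and $\|F_I-\ell\|\le1/m$. This set is open in the product topology. It is dense by the last sentence of Theorem \ref{thm:compress}. By Baire's theorem, the intersection of these countably many sets is a dense $G_\delta$, and it does not depend on $(\mathcal K,f)$. For a sequence in the intersection, Theorem \ref{thm:classical} shows that the right side of \eqref{eq:triangle} is arbitrarily small for arbitrarily long initial segments.
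\end{proof}

\begin{remark}
The proof uses only Chen's relation, the shuffle identity and a uniform bound for the coefficients on $\mathcal K$. These also hold on compact sets of geometric $p$-rough paths \cite[Chapter 3]{lcl}, so Theorem \ref{thm:universal} holds there with the same sequences.
\end{remark}

\subsection{Sharpness of the Depth}
Only the logarithmic factor in Theorem \ref{thm:compress} can be improved in general, even if an arbitrary scalar replaces $n!$.

\begin{proposition}\label{prop:depth}
Let $d\ge2$, $k\ge8$ and $1\le s\le d^{k/2}$. There is $\ell$ with $s$ terms of depth $k$ and $\|\ell\|=1$ such that $\|cF_I-\ell\|\le1/8$, for any $c\in\R$, implies $|I|\ge sk/16-1$.
\end{proposition}

\begin{proof}
Put $M=d^k\ge256$. For each set $\mathcal A$ of $s$ multi-indices of depth $k$, let $\ell_{\mathcal A}=s^{-1}\sum_{J\in\mathcal A}e_J$. There are at least $(M/s)^s\ge M^{s/2}$ such sets.

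Given $I$, fix a set $\mathcal B$ of $s$ multi-indices of depth $k$ at which the coefficients of $F_I$ are largest in modulus. Suppose that $\|cF_I-\ell_{\mathcal A}\|\le1/8$. Then at most $s/4$ coefficients are in error by $1/(2s)$ or more. If $|\mathcal A\setminus\mathcal B|>s/4$, we could therefore find $J\in\mathcal A\setminus\mathcal B$ and $J'\in\mathcal B\setminus\mathcal A$ with $|cF_I^J|>1/(2s)>|cF_I^{J'}|$, contrary to the choice of $\mathcal B$.

So each $I$ serves at most $2^sM^{s/4}\le M^{3s/8}$ sets $\mathcal A$. There are at most $(d+2)^{n+1}\le d^{2(n+1)}$ multi-indices of length at most $n$. If these serve all the sets, then $d^{2(n+1)}\ge M^{s/8}$, that is, $n+1\ge sk/16$.
\end{proof}

\subsection{Necessity of Padding}

\begin{proposition}\label{prop:necessity}
\leavevmode
\begin{enumerate}
\item Let $\gamma,\gamma'\in C_1(\R^d)$ and $s\ge1$. There is an admissible pair with $|f|\le1$ such that every linear combination of $s$ coefficients of $\gamma*x*\gamma'$ is at uniform distance at least $1$ from $f$.
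\item Let $d\ge2$, and let $\gamma$ be a fixed path with any number of new channels, which stay constant along $x$. There is an admissible pair such that every multiple of a coefficient of $\gamma*x$, or of $x*\gamma$, is at uniform distance at least $1/2$ from $f$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first part, take the paths $x_\lambda=\overleftarrow{\gamma}*\lambda e_1*\overleftarrow{\gamma'}$ with $\lambda\in[1,2]$, and $f(x_\lambda)=\cos(s\pi\lambda)$. A combination of $s$ coefficients of $\gamma*x_\lambda*\gamma'$ is a polynomial in $\lambda$ with at most $s$ terms. By Descartes' rule it changes sign at most $s-1$ times on $[1,2]$. But $f$ alternates between $1$ and $-1$ at $s+1$ points.

For the second part, take the three linear paths $0,e_1,e_2$, with values $0,1,1$. Choose $j\in\{1,2\}$ which is not the last letter of $I$. Then $S(\gamma*e_j)^I=S(\gamma)^I$, so the coefficient takes the same value at $0$ and at $e_j$. For $x*\gamma$, use the first letter of $I$.
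\end{proof}

\section{The Cost of a Single Coefficient}\label{sec:cost}

From now on, paths are piecewise linear with $L$ segments. Randomised algorithms have error probability at most $1/3$.

\subsection{Exact Evaluation}
The upper bound adapts the reduction of a Taylor shift to a convolution \cite{aho}. Let $\mathsf M(n)=\bigO(n\log n\log\log n)$ bound the cost of multiplying polynomials of degree $n$ over a commutative ring \cite{cantor}.

\begin{proposition}\label{prop:fft}
Over any commutative ring in which $n!$ is invertible, a coefficient of depth $n$ can be computed from the increments and $1/n!$ in $\bigO(L\,\mathsf M(n)\log n)$ ring operations.
\end{proposition}

\begin{proof}
Let $y_p$ be the coefficient at $I(0,p]$ of the path read so far, and let $\Delta_j$ be the next increment of channel $i_j$. Chen's relation gives the update
\[
y'_q=\sum_{p\le q}y_p\,\frac{\Delta_{p+1}\cdots\Delta_q}{(q-p)!},\qquad 0\le q\le n .
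\]
Split the range of indices at its midpoint $m$. To sum the terms with $p\le m<q$, convolve the sequence $y_p\Delta_{p+1}\cdots\Delta_m$ with $(1/j!)_j$, and multiply entry $q$ of the result by $\Delta_{m+1}\cdots\Delta_q$. This takes $\bigO(\mathsf M(n))$ operations. The remaining terms form two problems of the same kind and half the size, which we solve recursively.
\end{proof}

For the lower bound we use the following assumption, of a kind introduced in \cite{abboud}.

\begin{hypothesis}\label{hyp:sat}
There is no $\delta>0$ for which a randomised algorithm decides the satisfiability of Boolean formulas with $m$ variables and size $\sigma\ge m$ in time $2^{(1-\delta)m}\sigma^{\bigO(1)}$.
\end{hypothesis}

The randomised strong exponential time hypothesis \cite{ip} rules out such a $\delta$ already for formulas in conjunctive normal form. It therefore implies Hypothesis \ref{hyp:sat}.

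\begin{definition}
A \emph{program} $M$ of length $D$ is a list of $5\times5$ permutation matrices $M_j(0),M_j(1)$, for $1\le j\le D$. Its value at $u\in\{0,1\}^D$ is
\[
M[u]=\big(M_1(u_1)\cdots M_D(u_D)\big)_{11}\in\{0,1\}.
\]
\end{definition}

\begin{theorem}[Spira \cite{spira}, Barrington \cite{barrington}]\label{thm:barrington}
From a formula $\varphi(z_1,\ldots,z_m)$ of size $\sigma$ one can compute, in polynomial time, a program $M$ of length $D=\sigma^{\bigO(1)}$ and indices $\nu_1,\ldots,\nu_D$ such that $\varphi(z)=M[(z_{\nu_1},\ldots,z_{\nu_D})]$ for all $z\in\{0,1\}^m$.
\end{theorem}

This is the usual statement applied to $\neg\varphi$: the product is the identity when $\varphi$ holds, and a $5$-cycle otherwise. By appending identity matrices, we may take $D\ge2$ to be a power of two.

The next lemma stores a program in a short planar path. A \emph{lattice path} is a concatenation of steps $\pm e_1,\pm e_2$.

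\begin{lemma}\label{lem:program}
Let $D\ge2$ be a power of two and $k=6D$. There are words $W(u)\in\{1,2\}^k$ for $u\in\{0,1\}^D$, each beginning with $1$ and ending with $2$ and containing exactly $3D$ letters $1$, with the following property. For every program $M$ of length $D$ there is a lattice path $x_M$ with $\bigO(D^5)$ steps such that:
\begin{enumerate}
\item $S(x_M)^J=0$ for $0<|J|<k$;
\item $S(x_M)^{W(u)}=M[u]$ for all $u$;
\item if $|J|=k$ and $S(x_M)^J\ne0$, then $J$ has exactly $3D$ letters $1$ and does not begin with $222222$.
\end{enumerate}
Both $W(u)$ and $x_M$ can be computed in time $D^{\bigO(1)}$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:program}.
\end{proof}

\begin{theorem}[Cost of Exact Evaluation]\label{thm:cost}
Vanishing in $\R^3$ and Modular evaluation in $\R^2$ can be solved in randomised time $Ln\,B^{\bigO(1)}$. Under Hypothesis \ref{hyp:sat}, for any $\varepsilon>0$ and $C\ge1$, neither problem has a randomised algorithm with running time $(Ln^{1-\varepsilon}+n^C)B^{\bigO(1)}$, or one with running time $(L^{1-\varepsilon}n+L^C)B^{\bigO(1)}$.
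\end{theorem}

\begin{proof}
A non-zero integer of modulus at most $2^t$ has at most $t$ prime factors. So a random prime $\pi>n$ of a suitable bit length $\bigO(\log(n+t))$ divides it with probability at most $1/100$.

Proposition \ref{prop:fft} over $\mathbb Z/Q\mathbb Z$ solves Modular evaluation in the stated time. In Vanishing we have $|n!\,S(x)^I|\le L^n$, so it suffices to evaluate modulo such a random prime.\par\smallskip

For the lower bound, let $\varphi$ be a formula and let $M$ be given by Theorem \ref{thm:barrington}. Split the variables into two groups, of sizes $m_1$ and $m_2$. For an assignment $\alpha$ to the first group, let $u(\alpha)_j$ be the value of $z_{\nu_j}$ if that variable is in the first group, and $0$ otherwise. For an assignment $\beta$ to the second group, obtain $M^\beta$ from $M$ as follows: whenever $z_{\nu_j}$ is in the second group, replace both matrices at step $j$ by the one that $\beta$ selects. Then $M^\beta[u(\alpha)]=\varphi(\alpha,\beta)$.

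Let $x$ be the concatenation of all the paths $x_{M^\beta}$, and write $W_\alpha=W(u(\alpha))$. By Chen's relation, levels $1,\ldots,k-1$ of $S(x)$ vanish, and level $k$ is the sum of the $k$th levels of the pieces. So $x$ has properties 1 and 3 of Lemma \ref{lem:program}, and
\[
S(x)^{W_\alpha}=N_\alpha:=\#\{\beta:\varphi(\alpha,\beta)=1\}.
\]

\emph{Vanishing.} Put $\mathbf e=(1,1,1)$ and $y=\mathbf e*x*(-\mathbf e)$, with the third channel constant along $x$. Let $I$ be the concatenation over all $\alpha$ of the words $W_\alpha33$, and let $n=|I|$. By \eqref{eq:windows},
\begin{equation}\label{eq:conjugate}
n!\,S(y)^I=\sum_{0\le p\le q\le n}\frac{(-1)^{n-q}\,n!}{p!\,(n-q)!}\,S(x)^{I(p,q]} .
\end{equation}
The empty windows sum to $(1-1)^n=0$. Windows containing the letter $3$ contribute nothing, and neither do non-empty windows shorter than $k$. There remain the windows $(p_\alpha,p_\alpha+k]$ occupied by the words $W_\alpha$, and for these $n-q$ is even. Hence $n!\,S(y)^I$ equals
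\begin{equation}\label{eq:Z}
Z=\sum_\alpha\frac{n!}{p_\alpha!\,(n-k-p_\alpha)!}\,N_\alpha ,
\end{equation}
which is non-zero exactly when $\varphi$ is satisfiable.\par\smallskip

\emph{Modular evaluation.} Now let $I$ be the concatenation of the words $1^kW_\alpha2^k$, where exponents denote repetition, and define $n$, $p_\alpha$ and $Z$ for this word. A window of length $k$ other than the windows $(p_\alpha,p_\alpha+k]$ is of one of three kinds.
\begin{itemize}
\item It is $1^j$ followed by a prefix of some $W_\alpha$, with $j\ge1$. As $W_\alpha$ ends with $2$, it has more than $3D$ letters $1$.
\item It is a suffix of some $W_\alpha$ followed by $2^j$, with $j\ge1$. As $W_\alpha$ begins with $1$, it has fewer than $3D$ letters $1$.
\item It is $2^j1^{k-j}$. If it has $3D$ letters $1$, then $j=3D\ge6$, so it begins with $222222$.
\end{itemize}
By property 3, the coefficient of $x$ vanishes in each case.

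Take a prime $\pi>n$, and put $\mathbf e=(1,1)$ and $y=\mathbf e*\pi x*(-\mathbf e)$. Formula \eqref{eq:conjugate} then holds with each term multiplied by $\pi^{q-p}$. Before this multiplication each term is an integer, being a signed multinomial coefficient times $(q-p)!\,S(x)^{I(p,q]}$. Therefore
\[
n!\,S(y)^I\equiv\pi^kZ\pmod{\pi^{k+1}} .
\]
Since $0\le Z\le2^{m+n}n^k$, a random $\pi$ and one evaluation modulo $Q=\pi^{k+1}$ decide whether $Z=0$, with error probability at most $1/3+1/100$. Repetition reduces this below $1/3$.\par\smallskip

In both reductions $n\le2^{m_1}\sigma^{\bigO(1)}$, $L\le2^{m_2}\sigma^{\bigO(1)}$ and $B=\sigma^{\bigO(1)}$, and the instance is built in time $(2^{m_1}+2^{m_2})\sigma^{\bigO(1)}$. We may assume $\varepsilon\le1$. Given an algorithm with the first running time, take $m_1=\lfloor m/(2C)\rfloor$. Satisfiability is then decided in time
\[
\left(2^{(1-\varepsilon/(2C))m}+2^{m/2}\right)\sigma^{\bigO(1)},
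\]
contrary to Hypothesis \ref{hyp:sat}. For the second running time, take $m_2=\lfloor m/(2C)\rfloor$.
\end{proof}

\begin{remark}
Under the same hypothesis, a parallel algorithm that solves either problem in time $L\,B^{\bigO(1)}$ cannot do so with $\bigO(n^{1-\varepsilon})$ processors, since it could be simulated serially.
\end{remark}

\subsection{Approximate Evaluation}
The hard instances above rely on cancellation. If the error is measured on the scale that the coefficient would have without cancellation, the cost per segment need not depend on the depth. Let $v$ be the \emph{total variation path} of $x$, so that $v^{(i)}_t$ is the variation of $x^{(i)}$ up to time $t$.

\begin{proposition}\label{prop:approx}
Let $x$ have $L$ increments in $\mathbb Z^d$, with entries of at most $B$ bits, and put $R=2^BL$. After $\bigO(dL)$ arithmetic operations of preprocessing, any coefficient $S(x)^I$ of depth $n$ can be computed to within $\varepsilon\,S(v)^I$, for any $0<\varepsilon\le1$, in
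\[
\bigO\big(n^3\varepsilon^{-1}\log(nR/\varepsilon)\log(2L)\big)
\]
exact arithmetic operations and comparisons. If every channel of $x$ is monotone, this is a relative error of at most $\varepsilon$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:approx}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

After a fixed padding by two segments and two channels, the normalised signature coefficients themselves approximate every function that their linear span approximates on a compact set of paths of uniformly bounded variation. A sparse functional fits into one coefficient whose depth is, up to logarithms, its number of terms times its own depth. For padded paths, a bound on the number of coefficients is therefore no restriction unless their depth is bounded as well. Depth is also what has to be paid for: under Hypothesis \ref{hyp:sat}, the work per segment needed for exact evaluation is essentially linear in it.

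We have not determined the correct power of the logarithm in Theorem \ref{thm:compress}. We also leave open whether that theorem holds with a single new channel, as the weaker statement of Example \ref{ex:one} does.

\appendix

\section{Proof of Lemma \ref{lem:pulse}}\label{app:pulse}

\begin{proof}
Let $g_p=\omega_{p,p+k}$ be the weight that $J$ would receive if it were written directly after position $p$. By \eqref{eq:weight},
\[
g_p=2^k\frac{(n-p)!}{(n-p-k)!}\,h_p,\qquad\text{so}\qquad|h_p|\le|g_p|\le(2n)^k|h_p| .
\]
The factor in front of $h_p$ does not increase with $p$. So, for $N\le p<n-N$, a letter $\up$ multiplies $g_p$ by a positive number of size at most $8$. Append letters in four stages.
\begin{enumerate}
\item If $h_{p_0}$ and $c$ have opposite signs, write $\dn$. The height now has the sign of $c$, and its modulus lies in $(\eta/128,\eta]$. In particular, $|g|<|c|/16$ at the current position.
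\item Write $\up$ until the first position $p$ with $|g_p|\ge|c|/16$. Each letter at least doubles the height, so this takes at least one and at most $\log_2(A/\eta)+4$ letters. We then have $1/16\le g_p/c\le1/2$.
\item Write $J$, reaching position $q=p+k$. Since $r_i=1$ for the letters of $J$, we have $h_q=2^{-k}(p!/q!)\,g_p$. Hence $\eta<(2n)^{-k}|g_p|\le|h_q|\le A/2$.
\item Write $\dn$ until the height first has modulus at most $\eta$. This takes at least one and at most $\log_2(A/\eta)$ letters, and it ends at rest.
\end{enumerate}
At most $\Pi$ letters are used. In particular, no stage goes beyond position $n-N$, so the bounds following \eqref{eq:recursion} apply throughout.

The heights $h_{p_0+1},\ldots,h_p$ all have the sign of $c$ and at least double at each step. Their sum therefore lies between $h_p$ and $2h_p$. The heights in the fourth stage alternate in sign and at least halve in modulus at each step. Their sum therefore lies between $-h_q/2$ and $0$.

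If $k=0$, then $p=q$, $g_p=h_p$, and only empty windows contribute. Their total weight lies between $g_p/2$ and $2g_p$, so it equals $\theta c$ with $1/32\le\theta\le1$.

Now let $k\ge1$. The copy of $J$ has a marker on each side, so all contributing non-empty windows lie inside it. The window $(p,q]$ gives $g_pe_J$, and we take $\theta=g_p/c$. For $1\le m\le k$, there are $m+1$ windows $(p+i,q-j]$ with $i,j\ge0$ and $i+j=m$. Since $p\ge N$ and $n-q\ge N$, each satisfies
\[
\frac{|\omega_{p+i,q-j}|}{|g_p|}=2^{-m}\,\frac{p!}{(p+i)!}\,\frac{(n-q)!}{(n-q+j)!}\le(2N)^{-m}.
\]
For $m=k$ these are the empty windows at positions $p,\ldots,q$. The empty windows before $p$ and after $q$ have total absolute weight at most $|h_p|+|h_q|\le2(2N)^{-k}|g_p|$. Let $E_m$ collect all contributing windows of length $k-m$. As $N\ge160$,
\[
\sum_{m=1}^k2^m\|E_m\|\le|g_p|\left(\sum_{m\ge1}(m+1)N^{-m}+2N^{-k}\right)\le\frac{|c|}2\cdot\frac5N\le\frac{|c|}{64}.
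\]
\end{proof}

\section{Proof of Theorem \ref{thm:compress}}\label{app:compress}

\begin{proof}
Let $H$ be the prescribed beginning, possibly empty, and put $j=|H|$ and $\Lambda=\log_2(2skA/\varepsilon)$. Let $T$ be the least positive integer with
\[
A\left((63/64)^T+T2^{-T}\right)\le\varepsilon/2 ,
\]
so that $T=\bigO(\Lambda)$. Set
\[
\tau=\frac{\varepsilon}{4s(T+1)^3},\qquad\eta=\frac{\tau}{16(2n)^{k+2}},\qquad\Pi=k+2\log_2(A/\eta)+5 .
\]
We require that $n\ge480$, that $j\le N$, and that
\begin{equation}\label{eq:conditions}
s(T+1)^3\,\Pi\le n/4,\qquad(8n)^j(5/8)^n\le\eta<16^{-j}(5/4)^N .
\end{equation}
We have $\log_2(A/\eta)=\bigO(\Lambda+k\log n)$, so these conditions hold for all sufficiently large $n$. If $j=0$, they hold once $n\ge C_0s\Lambda^3(\Lambda+k\log n)$, for an absolute constant $C_0$. This in turn follows from $n\ge Csk\Lambda^4$ with $C$ large, because $n/\log n$ is increasing and $\log(sk\Lambda^4)=\bigO(\Lambda)$.\par\smallskip

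\emph{The first $N$ letters.} We take these to be $H\,\dn^{N-j-m}\,\up^m$, for some $0\le m\le N-j$. By \eqref{eq:weight}, a window $(p,q]$ with $q\le j$ has $|\omega_{p,q}|\le(8n)^j2^{-n}\le\eta$. For $j\le p\le N-m$,
\[
|h_p|\le16^j\,2^{-n}\binom np4^{-p}\le16^j(5/8)^n\le\eta .
\]
In particular, $|h_N|\le\eta$ when $m=0$. When $m=N-j$, the bounds $n\le3N$ and $\binom nN\ge(n/N)^N\ge(5/2)^N$ give
\[
|h_N|\ge16^{-j}\,2^{-n}\binom nN4^N\ge16^{-j}(5/4)^N>\eta .
\]
Increasing $m$ by one multiplies $|h_N|$ by $16$. So we can choose $m$ for which position $N$ is at rest. By \eqref{eq:recursion}, the heights increase in modulus along $\up^m$, so they too are at most $\eta$. Thus all windows with $q\le N$ have weight at most $\eta$ in modulus, and their total has norm at most $(N+1)^2\eta$.\par\smallskip

\emph{The middle letters.} Let $\mathcal A$ be the support of $\ell$. For a factor $J$ of some member of $\mathcal A$, put
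\[
\delta(J)=\min\{|J'|-|J|:\ J'\in\mathcal A,\ J\text{ is a factor of }J'\}.
\]
At most $s(T+1)^2$ factors have $\delta(J)\le T$. Passing from $J$ to a factor of $J$ with $m$ fewer letters increases $\delta$ by at most $m$. On the span of all these factors, define
\[
\|R\|_*=\sum_J2^{\delta(J)}|R^J| .
\]
Then $\|R\|\le\|R\|_*$ and $\|\ell\|_*=\|\ell\|\le A$. If $G$ is the contribution given by Lemma \ref{lem:pulse} for a term $c\,e_J$, then
\begin{equation}\label{eq:contraction}
\|c\,e_J-G\|_*\le\left(1-\tfrac1{32}+\tfrac1{64}\right)2^{\delta(J)}|c|=\tfrac{63}{64}\,\|c\,e_J\|_* .
\end{equation}

Put $R_0=\ell$, and proceed in rounds $t=0,\ldots,T-1$. Write $R_t=R_t'+R_t''$, where $R_t'$ consists of the terms $c\,e_J$ with $\delta(J)\le T$ and $|c|>\tau$. Apply Lemma \ref{lem:pulse} once for each term of $R'_t$. Let $G_t$ be the sum of the contributions, and put $R_{t+1}=R'_t-G_t$. By \eqref{eq:contraction} and induction, $\|R_t\|_*\le(63/64)^tA$.

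The hypotheses of the lemma hold each time. First, $16(2n)^k\eta\le\tau<|c|\le\|R_t\|_*\le A$. Second, there are at most $s(T+1)^3$ applications, and by \eqref{eq:conditions} we have $s(T+1)^3\Pi\le n/4\le n-2N$.

The discarded parts satisfy $\|R_t''\|\le2^{-T}A+s(T+1)^2\tau$. Summing the identities $R_t=R''_t+G_t+R_{t+1}$ gives
\[
\Big\|\ell-\sum_{t<T}G_t\Big\|\le\|R_T\|+\sum_{t<T}\|R''_t\|\le A\left((63/64)^T+T2^{-T}\right)+s(T+1)^3\tau\le\frac{3\varepsilon}4 .
\]

\emph{The last letters.} Fill the remaining positions with $\dn$. For all $p\ge N$ we have $(n-p)/(p+1)\le2$, so each of these letters at least halves the modulus of the height. Their contribution has norm at most $\eta$.\par\smallskip

Altogether, $\|F_I-\ell\|\le3\varepsilon/4+((N+1)^2+1)\eta\le3\varepsilon/4+n^2\eta\le\varepsilon$. The bound for paths follows from \eqref{eq:filter} and Proposition \ref{prop:basic}.
\end{proof}

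\section{Proof of Lemma \ref{lem:program}}\label{app:program}

We use the classical correspondence between group commutators and Lie brackets \cite{magnus}. For a tensor $P$ that is homogeneous of degree $j\ge1$, possibly zero, write $x\sim P$ if $S(x)=1+P+(\text{terms of degree greater than }j)$. Suppose that $x\sim P$ and $y\sim P'$. Then $\overleftarrow x\sim-P$, and $x*y\sim P+P'$ if the degrees agree. For any degrees,
\begin{equation}\label{eq:commutator}
x*y*\overleftarrow x*\overleftarrow y\;\sim\;[P,P']=P\otimes P'-P'\otimes P .
\end{equation}
Indeed, $X=S(x)$ and $Y=S(y)$ satisfy $XYX^{-1}Y^{-1}-1=[X-1,Y-1]X^{-1}Y^{-1}$. It follows that for every homogeneous integer combination $P$ of iterated brackets of $e_1,e_2$, there is a lattice path $x\sim P$.

\begin{proof}
For $t\in\{-1,0,1\}$, choose two Lyndon words $W_{t,0}<W_{t,1}$ of length $6$ with $3+t$ letters $1$:
\[
\begin{array}{c|ccc}
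t&-1&0&1\\\hline
W_{t,0}&112222&111222&111122\\
W_{t,1}&121222&112122&111212
\end{array}
\]
The standard bracketing of a Lyndon word equals that word plus an integer combination of lexicographically larger anagrams of it \cite[Theorem 5.1]{reutenauer}. Let $P_{t,1}$ be the bracketing of $W_{t,1}$. Let $P_{t,0}$ be the bracketing of $W_{t,0}$, minus the integer multiple of $P_{t,1}$ that cancels its coefficient at $W_{t,1}$. Then the coefficient of $P_{t,\beta}$ at $W_{t,\beta'}$ is $1$ if $\beta=\beta'$ and $0$ otherwise. Fix six lattice paths with these leading terms.

Take the complete binary tree with leaves $1,\ldots,D$, and give each node a type in $\{-1,0,1\}$. The root has type $0$, and the types of the two children of a node are given by
\[
-1\mapsto(-1,0),\qquad0\mapsto(-1,1),\qquad1\mapsto(0,1).
\]
Siblings have different types, whose sum is the type of their parent. Let $t_j$ be the type of leaf $j$. For a node $\mu$, let $W_\mu(u)$ be the concatenation of the words $W_{t_j,u_j}$ over the leaves $j$ below $\mu$, in order. If $\mu$ has $m$ leaves and type $t$, this word has length $6m$ and contains $3m+t$ letters $1$. Call this anagram class the \emph{class} of $\mu$. Let $W(u)$ be the word of the root. It has the properties stated in the lemma.

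For $1\le g,h\le5$, define tensors $P_\mu^{gh}$ as follows. At a leaf $j$, and at a node $\mu$ with left and right children $\mu'$ and $\mu''$, put
\[
P_j^{gh}=\sum_{\beta\in\{0,1\}}M_j(\beta)_{gh}\,P_{t_j,\beta},\qquad\qquad P_\mu^{gh}=\sum_{l=1}^5\big[P_{\mu'}^{gl},P_{\mu''}^{lh}\big].
\]
By induction, $P_\mu^{gh}$ is supported on the class of $\mu$. We claim that its coefficient at $W_\mu(u)$ is entry $(g,h)$ of the ordered product of the matrices $M_j(u_j)$ over the leaves below $\mu$.

This is clear at a leaf. At any other node, $W_\mu(u)=W_{\mu'}(u)W_{\mu''}(u)$, and the two halves have equal length. The product $P_{\mu''}^{lh}\otimes P_{\mu'}^{gl}$ has coefficient zero at this word, because $W_{\mu'}(u)$ is not in the class of $\mu''$. The products $P_{\mu'}^{gl}\otimes P_{\mu''}^{lh}$, summed over $l$, give the required entry by the rule for matrix multiplication. This proves the claim.

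Now build lattice paths $x_\mu^{gh}\sim P^{gh}_\mu$ by the same recursion, using concatenation for sums and \eqref{eq:commutator} for brackets. The number of steps is bounded at the leaves, and its maximum grows by a factor of at most $20$ at each level. Let $x_M$ be the path at the root with $g=h=1$. It has $\bigO(20^{\log_2D})=\bigO(D^5)$ steps, and it has properties 1 and 2.

Finally, level $k$ of $S(x_M)$ is supported on the class of the root. It is also a combination of tensor products of the $P_{t,\beta}$, so each word in its support has at least two letters $1$ among its first six. This is property 3.
\end{proof}

\section{Proof of Proposition \ref{prop:approx}}\label{app:approx}

We round monotone functions to a geometric grid, as in approximation schemes for dynamic programs \cite{halman}, and use the same breakpoints for the signed integrals.

\begin{proof}
Parameterise $x$ on $[0,L]$, and tabulate the vertices of $x$ and $v$. This is the preprocessing. Let $Y_j(t)$ and $V_j(t)$ be the coefficients at $I(0,j]$ of $x$ and $v$ restricted to $[0,t]$, so that $V_j\le R^j$. Put $\rho=\varepsilon/(2n)$ and $\tau=\varepsilon/(2n\cdot n!\,R^n)$.

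Starting from $\widetilde Y_0=\widetilde V_0=1$, define
\[
Y_j^*(t)=\int_0^t\widetilde Y_{j-1}\,dx^{(i_j)},\qquad V_j^*(t)=\int_0^t\widetilde V_{j-1}\,dv^{(i_j)} .
\]
Take as breakpoints the time $0$ and the first times at which the continuous non-decreasing function $V_j^*$ reaches the values $\tau(1+\rho)^m$, for $m\ge0$. Let $\widetilde Y_j(t)$ and $\widetilde V_j(t)$ be the values of $Y^*_j$ and $V^*_j$ at the last breakpoint not after $t$. The output is $\widetilde Y_n(L)$.

By induction, $|\widetilde Y_j|\le\widetilde V_j\le V_j^*\le V_j$, and the increments of $Y_j^*$ are bounded in modulus by those of $V_j^*$. Hence
\[
|Y_j^*-\widetilde Y_j|\le V_j^*-\widetilde V_j\le\rho V_j+\tau .
\]
If $|Y_{j-1}-\widetilde Y_{j-1}|\le V_{j-1}-\widetilde V_{j-1}$, then integration gives $|Y_j-Y_j^*|\le V_j-V_j^*$. A second induction therefore yields
\[
|Y_j-\widetilde Y_j|\le V_j-\widetilde V_j\le j\rho V_j+j\tau R^{j-1}.
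\]
If $S(v)^I=0$, the first inequality shows that the output is exact. Otherwise $S(v)^I\ge1/n!$, because $v$ has integer increments, and the error is at most $\varepsilon\,S(v)^I$.

Each of the $n$ stages has $\bigO(\rho^{-1}\log(R^n/\tau))=\bigO(n^2\varepsilon^{-1}\log(nR/\varepsilon))$ breakpoints. Between consecutive breakpoints of stage $j-1$, the functions $Y_j^*$ and $V_j^*$ are affine in $x^{(i_j)}$ and $v^{(i_j)}$ respectively. So stage $j$ is computed in one sweep, with one binary search among the vertices for each old or new breakpoint. This gives the stated cost. If every channel is monotone, then $S(v)^I=|S(x)^I|$.
\end{proof}

\end{document}
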